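\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newenvironment{proof}{\par\noindent{\em Proof.}}{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Service time variability and maximum queue lengths under processor sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that in the $M/G/1$ processor-sharing queue the busy-period maximum
queue length decreases stochastically when service times increase in the
convex order. The same is true of every multiclass processor-sharing network
with Poisson arrivals and no routing whose per-customer service rates are
balanced and decrease with the population. These results follow from a
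comparison of the entire queue-length process. In a stable network of this
kind, variability leaves the stationary marginals unchanged and increases the
process in the supermodular order. Among balanced networks, decreasing rates
are also necessary for this ordering. For the $M/G/1$ processor-sharing queue
we deduce that the stationary sojourn time increases in the convex order, and
that for every service-time distribution the probability of an overflow during
a busy period is at most twice its $M/M/1$ value. The constant two is best
possible.
\end{abstract}

\noindent\textbf{AMS Subject Classification}: Primary 60K25, Secondary 60E15, 90B22.

\medskip
\noindent\textbf{Keywords}: processor sharing, maximum queue length,
insensitivity, supermodular order, sojourn time, balanced fairness, time reversal

\section{Introduction}

A buffer must be large enough for the peaks of a queue. For processor-sharing
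(PS) systems, the standard models of shared links and servers, the stationary
queue length is insensitive: its distribution depends only on the mean service
times. The peaks depend on the whole service-time distribution, and a designer
would like to know in which direction and by how much.

Koole, Nuyens, and Righter (2005) found the direction for preemptive last-come
first-served (LCFS) queues. They showed that the maximum queue length $M$ in a
busy period becomes stochastically \emph{smaller} when service times become
more variable, and they pointed out the contrast with insensitivity. Their
proofs use recursions that are available because a preempted customer receives
no service during a sub-busy period. Under PS all customers are served at once,
and this structure is lost. We show that the phenomenon persists, and that it
comes from an ordering of the whole queue-length process.

We work with \emph{monotone balanced networks}. Customers of $K$ classes arrive
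one at a time in Poisson streams, are all served simultaneously, and leave
after one service. The rate given to each customer satisfies the usual balance
condition for insensitivity and does not increase when the population grows.
Examples are the $M/G/1$ and $M/G/c$ PS queues, the $M/G/\infty$ queue, and
tree networks and server clusters under balanced fairness. Consider two such
networks that differ only in their service times, $S_i$ and $S_i'$ for class
$i$, and let $Q$ and $Q'$ be their queue-length processes. With the orders
defined in Section \ref{prelim}, our results are the following.

\begin{description}
\item[(i)] Suppose that the networks start empty, that the arrival rates are
constant or increasing in time, and that $S_i'\le_{icv}S_i$ for all $i$. This
includes the case $S_i'\ge_{cx}S_i$. Then $EF(Q)\le EF(Q')$ for every bounded,
decreasing, supermodular function $F$ of the queue lengths at finitely many
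times. In particular, the first overflow of a buffer comes stochastically
later in the primed network, and for constant arrival rates $M'\le_{st}M$.
Stability is not needed.

\item[(ii)] In the $M/G/1$ PS queue with any load $\rho>0$ and any service-time
distribution,
\[
P(M>n)\le\frac{2\rho^n}{1+\rho+\cdots+\rho^n}.
\]
This is twice the $M/M/1$ value, and the factor 2 cannot be reduced.

\item[(iii)] For stable networks in stationarity, if $S_i'\ge_{cx}S_i$ for all
$i$, then $Q'$ is larger than $Q$ in the supermodular order. A balanced network
that is stable for small loads has this property if and only if it is monotone.

\item[(iv)] For stable monotone balanced networks with finite mean queue
lengths, if $S_i'\ge_{cx}S_i$ for all $i$, then the stationary sojourn times are
larger in the convex order in the primed network. With one class and a finite
buffer, so are the times between successive losses.
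\end{description}

Result (iii) explains how insensitivity and smaller maxima fit together.
Variability does not change the distribution of $Q(t)$, but it makes the values
at different times more positively dependent. As in the inequality of Slepian
(1962) for Gaussian processes, more dependence with the same marginals gives a
smaller maximum. The comparisons in (i) and (iii) also hold for the LCFS
preempt-resume queue. For the busy-period maximum of that queue the theorem of
Koole, Nuyens, and Righter is stronger than ours, since it allows batch
arrivals and needs only the Laplace-transform order. We show by an example that
under PS batch arrivals cannot be allowed.

The proof shortens one service at both ends. Removing the last part of a
service, with all arrival times held fixed, changes only the future. Removing
the first part, with all \emph{departure} times held fixed, changes only the
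past. Balance implies that the second operation preserves Lebesgue measure on
the arrival times. Together these facts show that $EF(Q)$ is convex in each
individual service time, although this is false for fixed arrival times.

For non-preemptive finite-buffer queues variability increases the loss
probability; see Miyazawa and Shanthikumar (1991). Nuyens (2004) bounds the
busy-period maximum under the foreground-background discipline for log-convex
service-time densities. For PS, the distribution of the queue length at a
single time is studied by Kitaev (1993), Kella, Zwart, and Boxma (2005), and
Fralix and Zwart (2011). Insensitive bounds for conditional sojourn times, and
related ordering results, are given by Cheung, van den Berg, and Boucherie
(2006) and Brandt and Brandt (2010). Vanichpun and Makowski (2002) use the
supermodular order to compare the $M/G/\infty$ process, in which customers do
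not interact, with its independent version. We know of no earlier comparison
of PS maxima, or of PS queue-length processes, under the convex order.

Two ingredients of our proof are known. Sample-path monotonicity of PS networks
is due to Bonald and Prouti\`ere (2004). The preservation of measure is a form,
for finitely many customers, of the reversibility of insensitive queues (Kelly,
1979); a time-reversal argument of this kind for ordinary PS also appears in
Conway, Koml\'os, and Kuszmaul (2026, Appendix B). We prove the versions that
we need.

Section \ref{prelim} contains the definitions, and Section \ref{comparison}
the comparison theorem. Section \ref{maxima} treats maxima, Section
\ref{stationary} treats stationary systems, and Section \ref{numerics} gives
numerical values of the bound.

\section{Preliminaries}\label{prelim}

The words increasing and decreasing are used in the weak sense, and vectors are
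ordered componentwise. We write $e_i$ for the $i$th unit vector and
$|n|=\sum_in_i$. Service times are strictly positive and have finite means.

\begin{definition}
For positive random variables we write $X\le_{st}Y$, $X\le_{cx}Y$, or
$X\le_{icv}Y$ when $E\phi(X)\le E\phi(Y)$ for all functions $\phi$ on
$(0,\infty)$ that are, respectively, increasing, convex, or increasing and
concave, provided that the expectations exist.
\end{definition}

We use the following standard facts (M\"uller and Stoyan, 2002). First,
$X\le_{st}Y$ means that $P(X>t)\le P(Y>t)$ for all $t$, and in this form the
value $\infty$ is allowed. Second, $X\le_{cx}Y$ if and only if $EX=EY$ and
$E(X-t)^+\le E(Y-t)^+$ for all $t>0$. Third, $X\le_{icv}Y$ if and only if
$E\min\{X,t\}\le E\min\{Y,t\}$ for all $t>0$. In particular, $S'\ge_{cx}S$
implies $S'\le_{icv}S$.

\begin{definition}
A function $F(q_1,\ldots,q_k)$ of $k$ vectors in $\Z_+^K$ is supermodular in
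time if, for all $q\le\bar q$ and $1\le l<k$,
\begin{equation}\label{splice}
F(\bar q_1,\ldots,\bar q_l,q_{l+1},\ldots,q_k)
+F(q_1,\ldots,q_l,\bar q_{l+1},\ldots,\bar q_k)\le F(q)+F(\bar q).
\end{equation}
\end{definition}

The two arguments on the left have componentwise minimum $q$ and maximum
$\bar q$. Hence every supermodular function on $\Z_+^{Kk}$ is supermodular in
time. The examples that we need are products $\prod_l\phi_l(q_l)$ of
nonnegative functions that are all decreasing or all increasing, and convex
functions of a sum $\sum_l\phi_l(q_l)$ of increasing functions.

A \emph{PS network} has $K$ classes of customers. When the numbers present are
given by $n\in\Z_+^K$, each class-$i$ customer is served at rate $r_i(n)>0$. A
customer leaves when it has received its service time. Arrivals form
independent Poisson processes with rates $\lambda_i$. Service times are
independent of each other and of the arrivals, and those of class $i$ are
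distributed as $S_i$. The vector of queue lengths at time $t$ is $Q(t)$, taken
to be right-continuous.

\begin{definition}
A PS network is balanced if there is a positive function $\Psi$ on $\Z_+^K$,
with $\Psi(0)=1$, such that
\begin{equation}\label{balance}
r_i(n)=\Psi(n-e_i)/\Psi(n)\qquad\text{whenever }n_i\ge1.
\end{equation}
It is monotone if $r_i(n+e_j)\le r_i(n)$ for all $i$, $j$, and $n$ with
$n_i\ge1$.
\end{definition}

Balance is the condition for insensitivity (Bonald and Prouti\`ere, 2002). It
is automatic when $K=1$. The $M/G/1$ PS queue has $r(n)=1/n$ and $\Psi(n)=n!$,
the $M/G/c$ PS queue has $r(n)=\min\{1,c/n\}$, and the $M/G/\infty$ queue has
$r(n)=1$. All three are monotone. The following multiclass example is not used
in the proofs.

\medskip
\noindent\textbf{Example } Let $C(J)$ be the total capacity available to a set
$J$ of customers. Assume that it depends only on the numbers in each class, is
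positive except that $C(\emptyset)=0$, and is increasing and submodular in $J$.
This covers tree networks, and clusters in which each class can use a given set
of servers. Balanced fairness is then given by
$C(J)\Psi(J)=\sum_{l\in J}\Psi(J\setminus\{l\})$; see Shah and de Veciana
(2015) and Bonald and Comte (2017). To see that it is monotone, note that
\[
\Psi(J)=\int_{(0,\infty)^J}e^{-L(y)}\,dy,\qquad
L(y)=\int_0^\infty C(\{l:y_l>z\})\,dz.
\]
Indeed, both sides equal the sum of $\prod_p1/C(\{l_1,\ldots,l_p\})$ over the
orderings $(l_1,l_2,\ldots)$ of $J$. The function $L$ is submodular. The
four-functions theorem (Karlin and Rinott, 1980) says that if nonnegative
functions satisfy $f_1(y)f_2(z)\le f_3(y\vee z)f_4(y\wedge z)$, then
$\int f_1\int f_2\le\int f_3\int f_4$ for any $\sigma$-finite product measure.
Apply it to the functions $e^{-L(y)}\ind\{y\text{ has support }J\}$, with
Lebesgue measure plus a unit mass at 0 in each coordinate. This gives
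$\Psi(I)\Psi(J)\le\Psi(I\cup J)\Psi(I\cap J)$, so the rate
$\Psi(J\setminus\{l\})/\Psi(J)$ of customer $l$ decreases with $J$.\hfill$\Box$

\medskip
Throughout, a prime refers to the system with service times $S_i'$ and with all
other data unchanged.

\section{Comparison of queue-length processes}\label{comparison}

\subsection{Processor sharing}

We begin with a deterministic model of a monotone balanced network. There are
$m$ customers, with fixed classes $c_1,\ldots,c_m$, arrival times $a\in\R^m$,
and service times $s=(s_1,\ldots,s_m)$. We call the resulting evolution a
\emph{schedule}. Its departure times $d=D_s(a)$ are the unique solution, with
$d\ge a$, of
\begin{equation}\label{service}
s_l=\int_{a_l}^{d_l}r_{c_l}(Q(t))\,dt\quad(1\le l\le m),\qquad
Q(t)=\sum_le_{c_l}\ind\{a_l\le t<d_l\},
\end{equation}
as one sees by proceeding from one event to the next. Two properties are
immediate.

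\begin{description}
\item[(a)] If the service time of one customer is reduced, the schedule is
unchanged until that customer has received the reduced amount.
\item[(b)] The schedule from time $t$ on is determined by the customers present
at $t$, their remaining service times, and the later arrivals.
\end{description}

\begin{lemma}\label{mono}
If $s\le\bar s$, then $D_s(a)\le D_{\bar s}(a)$. Hence $Q(t)$ is increasing in
the service times.
\end{lemma}

\begin{proof}
Write $d$ and $\bar d$ for the two departure vectors. Suppose that
$\bar d_l<d_l$ for some $l$, and choose such an $l$ with $\bar d_l$ smallest.
Before time $\bar d_l$, every customer present in the first schedule is present
in the second. By monotonicity, customer $l$ is served at least as fast in the
first schedule throughout $[a_l,\bar d_l)$. It therefore receives at least
$\bar s_l\ge s_l$ by time $\bar d_l$, a contradiction.
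\end{proof}

Define the \emph{position} $x_l(t)$ of customer $l$ to be $t-a_l$ before its
arrival, the amount of service received while it is present, and $s_l+t-d_l$
after its departure. Then $Q(t)=n(x(t))$, where
$n(x)=\sum_le_{c_l}\ind\{0\le x_l<s_l\}$.

\begin{lemma}\label{volume}
Fix $s$. If $d=D_s(a)$, then $D_s(-d)=-a$, and the two schedules are mirror
images in time. The map $D_s$ is a bijection of $\R^m$ that preserves Lebesgue
measure. For each $t$, the map $a\mapsto x(t)$ is a bijection of $\R^m$ that
carries Lebesgue measure to $\Psi(n(x))\,dx$.
\end{lemma}

\begin{proof}
The equations (\ref{service}) are invariant under $(a,d)\mapsto(-d,-a)$. This
proves the first assertion and shows that $D_s$ is a bijection.

The position vector moves with velocity $v(x)$, where $v_l(x)=r_{c_l}(n(x))$ if
$0\le x_l<s_l$, and $v_l(x)=1$ otherwise. The hyperplanes $x_l=0$ and $x_l=s_l$
cut $\R^m$ into finitely many boxes. On each box $v$ is constant and has
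positive components. So a trajectory crosses each hyperplane once and can be
traced backwards uniquely, and $x(t_0)\mapsto x(t_1)$ is a bijection for all
$t_0<t_1$.

Discard the trajectories that meet two of the hyperplanes at once, or that lie
on one at time $t_0$ or $t_1$. At either time they fill a finite union of
polyhedra of dimension less than $m$. On the remaining set the map is locally
affine, and its derivative is a product with one factor for each crossing.
Suppose that the velocity changes from $v^-$ to $v^+$ when coordinate $l$
crosses. A perturbation $\delta$ of the position advances the crossing by
$\delta_l/v_l^-$, so the factor is
\[
\delta\mapsto\delta+(v^+-v^-)\,\delta_l/v_l^-,
\]
with determinant $v_l^+/v_l^-$. By (\ref{balance}), $\Psi(n(x))v_l(x)$ is the
value of $\Psi$ at the population of the customers other than $l$, whether or
not $l$ is present. It is thus the same on both sides of the hyperplane, and
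$v_l^+/v_l^-=\Psi(n^-)/\Psi(n^+)$. The determinants telescope to
$\Psi(n(x(t_0)))/\Psi(n(x(t_1)))$. Hence the motion preserves
$\Psi(n(x))\,dx$.

Now restrict $a$ to a bounded set. For $t_0$ sufficiently negative,
$x_l(t_0)=t_0-a_l$ for all $l$, and for $t_1$ sufficiently large,
$x_l(t_1)=s_l+t_1-d_l$ for all $l$. At both times $\Psi=\Psi(0)=1$. The
remaining assertions follow.
\end{proof}

The next lemma is the main step. Fix times $t_1<\cdots<t_k$, a function $F$
that is supermodular in time, and the service times of customers $2,\ldots,m$.
From now on $s$ denotes the service time of customer 1 only, and $D_s$ the
corresponding departure map. Let $f(a,s)$ be the value of
$F(Q(t_1),\ldots,Q(t_k))$ for the schedule with data $(a,s)$.

\begin{lemma}\label{trim}
Let $s,h>0$, $T=D_{s+h}^{-1}\circ D_{s+2h}$, and $\Delta(a)=f(a,s)-f(a,s+h)$.
Then $T$ preserves Lebesgue measure, and
\begin{equation}\label{key}
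f(a,s+h)-f(a,s+2h)\le\Delta(Ta).
\end{equation}
If $\Delta(Ta)\ne0$, then $a_l\le(Ta)_l\le\max\{a_l,t_k\}$ for all $l$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{volume}. Consider the four schedules
\[
11:\ (a,s+2h),\qquad 10:\ (a,s+h),\qquad 01:\ (Ta,s+h),\qquad 00:\ (Ta,s).
\]
The two digits will record whether customer 1 keeps its first and its last $h$
units of service. Let $\alpha<\beta$ be the times at which customer 1 has
received $h$ and $s+h$ units in schedule 11.

By (a) and Lemma \ref{mono}, schedules 10 and 11 agree before $\beta$, and
$Q^{10}\le Q^{11}$.

By the definition of $T$, schedules 01 and 11 have the same departure times.
Their mirror images therefore have the same arrival times, and differ only in
the service time of customer 1. Lemma \ref{mono}, applied to the mirror images,
gives $Ta\ge a$, and so $Q^{01}\le Q^{11}$. In the mirror image of 11, customer
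1 has received $s+h$ units at time $-\alpha$, so by (a) the mirror images agree
before $-\alpha$. Thus schedules 01 and 11 agree on $[\alpha,\infty)$, and in 01
customer 1 arrives at $\alpha$. In particular the two schedules have the same
arrivals after $\alpha$, so that
\begin{equation}\label{shift}
a_l\le(Ta)_l\le\max\{a_l,\alpha\}\qquad\text{for all }l.
\end{equation}

In schedule 01, customer 1 has received $s$ units at time $\beta$. Hence 00 and
01 agree before $\beta$, and $Q^{00}\le Q^{01}$.

Finally, compare 00 with 10. Their states at time $\beta$ are obtained by
deleting customer 1 from the states of 01 and 11. The latter two schedules agree
on $[\alpha,\infty)$, so at time $\beta$ they contain the same customers with
the same remaining service times, and they have the same later arrivals. By
(b), schedules 00 and 10 agree on $[\beta,\infty)$.

We have shown that $Q^{00}\le Q^{11}$ and
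\[
(Q^{10}(t),Q^{01}(t))=
\begin{cases}
(Q^{11}(t),Q^{00}(t)),&t<\beta,\\
(Q^{00}(t),Q^{11}(t)),&t\ge\beta.
\end{cases}
\]
So (\ref{splice}) gives $F(Q^{10})+F(Q^{01})\le F(Q^{00})+F(Q^{11})$, with
equality if all the times $t_l$ lie on one side of $\beta$. This is
(\ref{key}). If $\Delta(Ta)\ne0$, then $Q^{00}$ and $Q^{01}$ differ at some
$t_l$. Then $\alpha<\beta\le t_k$, and the last claim follows from
(\ref{shift}).
\end{proof}

We can now return to the random model.

\begin{theorem}\label{main}
Consider a monotone balanced network that is empty at time 0 and whose arrival
rates $\lambda_i(t)$ are increasing, possibly constant, functions of $t\ge0$.
If $S_i'\le_{icv}S_i$ for all $i$, then
\begin{equation}\label{order}
EF(Q(t_1),\ldots,Q(t_k))\le EF(Q'(t_1),\ldots,Q'(t_k))
\end{equation}
for all $0\le t_1<\cdots<t_k$ and all bounded decreasing $F$ that are
supermodular in time.
\end{theorem}

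\begin{proof}
Arrivals after $t_k$ play no role. Condition on the number of arrivals of each
class in $[0,t_k]$, and label these $m$ customers at random within their
classes. Their arrival times are independent of their service times and have a
joint density $w(a)$ that is proportional to $\prod_l\lambda_{c_l}(a_l)$ on
$[0,t_k]^m$ and is zero elsewhere. Fix the service times of all customers but
one, say customer 1, and put
\[
g(s)=\int f(a,s)w(a)\,da,\qquad s>0.
\]
By Lemma \ref{mono}, $g$ is decreasing and the function $\Delta$ of Lemma
\ref{trim} is nonnegative.

Suppose that $w(a)>0$ and $\Delta(Ta)>0$. By Lemma \ref{trim}, $Ta\ge a$ and
$Ta\in[0,t_k]^m$. The arrival rates are increasing, so $w(a)\le w(Ta)$. From
(\ref{key}) and the invariance of Lebesgue measure we obtain
\begin{align*}
g(s+h)-g(s+2h)&\le\int\Delta(Ta)w(a)\,da\le\int\Delta(Ta)w(Ta)\,da\\
&=\int\Delta(a)w(a)\,da=g(s)-g(s+h).
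\end{align*}
Thus $g$ is bounded and midpoint convex, and hence convex. Since $-g$ is
increasing and concave, $Eg(S_{c_1})\le Eg(S'_{c_1})$.

The service times are independent, so we can replace them by their primed
versions one at a time, and no replacement decreases the expectation of $F$.
Removing the conditioning gives (\ref{order}).
\end{proof}

\noindent\textbf{Remark } The order in Theorem \ref{main} cannot be weakened. If
only class $i$ arrives, at a small constant rate $\lambda$, then
$P(Q(t)\ne0)=\lambda E\min\{S_i/r_i(e_i),t\}+O(\lambda^2)$. So if (\ref{order})
holds for all arrival rates, then $S_i'\le_{icv}S_i$ for all $i$.

\subsection{LCFS preempt-resume}

Here there is one class and one server of unit speed, which always works on the
most recent arrival present.

\begin{theorem}\label{lcfs}
Theorem \ref{main} also holds for the LCFS preempt-resume queue with single
Poisson arrivals.
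\end{theorem}

\begin{proof}
We check the properties used above. Fix $s$, $h$, and the other service times,
and let $\Gamma$ be the countable additive group that they generate. We use
only those $a$ for which no difference of two coordinates lies in $\Gamma$.
They form a set $\Omega$ whose complement has measure zero. The departure times
are
\[
d_l=\inf\Big\{t>a_l:\ t-a_l\ge\sum_{j:\,a_l\le a_j<t}s_j\Big\},
\]
which gives Lemma \ref{mono}. Each $d_l-a_l$ is a sum of service times. So
$d\in\Omega$, and no two arrivals or departures coincide.

The intervals $[a_l,d_l)$ are nested or disjoint, and the customer in service
at time $t$ is the one with the innermost interval containing $t$. This
description is invariant under reflection of time. Hence $D_s(-d)=-a$, and $D_s$
is a bijection of $\Omega$. It is a translation on each of finitely many Borel
sets, so it preserves Lebesgue measure.

Property (a) is clear. Property (b) holds if the state includes the order of
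the customers present. This order can be read from their departure times, so it
is the same at time $\beta$ in schedules 01 and 11. Finally, $\alpha-a_1$ and
$\beta-a_1$ lie in $\Gamma$, so customer 1 is not interrupted at $\alpha$ or
$\beta$, and these times are unambiguous. The proofs of Lemma \ref{trim} and
Theorem \ref{main} now apply on $\Omega$.
\end{proof}

\section{Maximum queue lengths}\label{maxima}

\subsection{Overflow times and busy periods}

Let $A\subseteq\Z_+^K$ be a nonempty decreasing set, so that $q\le\bar q\in A$
implies $q\in A$. We think of $A$ as the set of populations that fit into the
buffers, which may be shared or dedicated. Let $\tau_A$ be the first time at
which $Q$, started empty, leaves $A$. For constant arrival rates with sum
$\lambda>0$, let $M$ be the supremum of $|Q(t)|$ over the first busy period, and
let $p_A$ be the probability that this busy period leaves $A$ or never ends.

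\begin{theorem}\label{max}
Consider a monotone balanced network or the LCFS preempt-resume queue, started
empty, and suppose that $S_i'\le_{icv}S_i$ for all $i$. If the arrival rates are
increasing, then $\tau_A\le_{st}\tau_A'$. If they are constant, then also
$p_A'\le p_A$ and $M'\le_{st}M$. In particular, these conclusions hold when
$S_i'\ge_{cx}S_i$ for all $i$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{main} or \ref{lcfs} to $F=\prod_l\ind\{q_l\in A\}$ on finer
and finer dyadic grids of $[0,t]$ with $t_k=t$. The paths are right-continuous
step functions, so in the limit $P(\tau_A>t)\le P(\tau_A'>t)$. With the extra
factor $\ind\{q_k=0\}$ we get
\begin{equation}\label{idle}
P(\tau_A>t,\ Q(t)=0)\le P(\tau_A'>t,\ Q'(t)=0).
\end{equation}

Now let the arrival rates be constant. The $j$th idle period takes place before
$\tau_A$ with probability $(1-p_A)^{j-1}$, and then has mean length $1/\lambda$.
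Therefore
\[
\int_0^\infty P(\tau_A>t,\ Q(t)=0)\,dt=\frac1{\lambda p_A},
\]
where $1/0=\infty$, and (\ref{idle}) gives $p_A'\le p_A$.

Service rates are bounded above, so almost surely $n+1$ customers eventually
arrive too close together for any of them to leave in between. Thus $M=\infty$
almost surely on an infinite busy period. For $A=\{q:|q|\le n\}$ we therefore
have $p_A=P(M>n)$.
\end{proof}

For given means, then, deterministic service times give the largest maximum. If
service times are more variable than exponential in the convex sense, as
hyperexponential ones are, the Markovian model is conservative. The next two
examples show that we cannot omit monotonicity or allow batches.

\medskip
\noindent\textbf{Example } Take $K=1$, $\lambda=1$, $r(1)=1/20$, and $r(n)=1$
for $n\ge2$. This system is balanced but not monotone. If $S\equiv1$, the
probability that a busy period contains exactly two customers is
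\[
\int_0^120e^{-20u}\,e^{-(1-u)}\,e^{-20u}\,du\ge\frac{1-e^{-40}}{2e}>0.18.
\]
If $S'$ is exponential with mean 1, the birth-and-death formula gives
$P(M'\le2)=3/23<0.14$. So $S'\ge_{cx}S$, but $P(M'>2)>P(M>2)$.\hfill$\Box$

\medskip
\noindent\textbf{Example } Let batches of three customers arrive at rate
$\lambda$ at a PS server. Let $S_{(1)}\le S_{(2)}\le S_{(3)}$ be the service
times in the first batch. Without further arrivals, at least two customers are
present for a time $S_{(1)}+2S_{(2)}$. For bounded $S$ and $\lambda\to0$ it
follows that
\[
P(M>4)=\lambda\int_0^\infty\big(6P(S>t)^2-3P(S>t)^3\big)\,dt+O(\lambda^2).
\]
Let $S$ take the values $2,4$ with probabilities $1/3,2/3$, and let $S'$ take the
values $1,3,4$ with probabilities $1/6,1/6,2/3$. Then $S'\ge_{cx}S$, and the
integrals are $344/36$ for $S$ and $347/36$ for $S'$. So $P(M'>4)>P(M>4)$ for
small $\lambda$.\hfill$\Box$

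\subsection{A bound for all service-time distributions}

We now consider the $M/G/1$ PS queue with load $\rho=\lambda ES$. For exponential
service times, $P(M>n)$ equals
\[
p_n^{\exp}=\frac{\rho^n}{1+\rho+\cdots+\rho^n}.
\]
By Theorem \ref{max} and a change of time unit, the worst case is $S\equiv1$ with
$\lambda=\rho$. We study this case by reading the busy period backwards from the
first overflow.

On the event $\{M>n\}$, consider the first arrival that finds $n$ customers, and
let $U$ be the vector of the amounts of service that they have received. For
$u\in(0,1)^n$, let $H(u)$ be the probability that the queue, started with $n$
customers whose remaining service times are $u_1,\ldots,u_n$, becomes empty
before it holds $n+1$ customers. By Lemma \ref{mono}, $H$ is decreasing.

\begin{lemma}\label{first}
Let $S\equiv1$ and $n\ge1$. For every bounded, measurable, symmetric function
$\phi$,
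\[
E[\phi(U);\,M>n]=\rho^n\int_{(0,1)^n}\phi(u)H(u)\,du.
\]
\end{lemma}

\begin{proof}
Put the time origin at the arrival in question, and let $a_1<\cdots<a_m<0$ be
the earlier arrival times in the busy period. Let $B_m$ be the set of such
vectors for which the schedule of these $m$ customers has $1\le Q\le n$ on
$[a_1,0]$ and $Q(0)=n$. The $m$ interarrival times are independent and
exponential, so
\begin{equation}\label{series}
E[\phi(U);\,M>n]=\sum_{m\ge n}\int_{B_m}\phi(U)\,\rho^me^{\rho a_1}\,da.
\end{equation}
Equal service times keep the positions in their original order. The position
vector at time 0 is therefore $(1+z_1,\ldots,1+z_{m-n},u_1,\ldots,u_n)$, where
$z_1>\cdots>z_{m-n}>0$ and $1>u_1>\cdots>u_n>0$. Here $u=U$. By Lemma
\ref{volume}, $da=n!\,dz\,du$.

The mirror image of the schedule starts at time 0 with remaining service times
$u$ and has arrivals at the times $z_l$. Up to null sets, $a\in B_m$ exactly
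when this mirror image never holds more than $n$ customers and does not become
empty until all $m$ have left. It then becomes empty at time $-a_1$. The density
for a Poisson process of rate $\rho$ to have exactly the points $z_l$ up to that
time is $\rho^{m-n}e^{\rho a_1}$. Integrating this over $z$ and summing over $m$
gives $H(u)$. What remains is $\rho^nn!$ times the integral of $\phi H$ over
ordered $u$, and the lemma follows by symmetry.
\end{proof}

\begin{theorem}\label{bound}
Consider the $M/G/1$ PS queue with load $\rho>0$. For $\rho\ne1$, let $y\ne1$ be
the positive solution of $\rho(y-1)=\ln y$. For every service-time distribution
and all $n\ge1$,
\begin{equation}\label{sharp}
P(M>n)\le
\begin{cases}
\dfrac{y-1}{y\rho^{-n}-1},&\rho\ne1,\\[2.2ex]
\dfrac2{n+2},&\rho=1.
\end{cases}
\end{equation}
Consequently $P(M>n)\le\min\{1+\rho,2\}\,p_n^{\exp}$. No bound
$P(M>n)\le c\,p_n^{\exp}$ with $c<2$ holds for all $n$, all $\rho<1$, and all
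service-time distributions.
\end{theorem}

\begin{proof}
We may take $S\equiv1$. Write $p=P(M>n)$. Put $\chi(x)=(y^x-1)/\ln y$ if
$\rho\ne1$, and $\chi(x)=x$ if $\rho=1$. In both cases $\chi$ is increasing and
$\chi(0)=0$. During the busy period the workload is $W(t)=1+N(t)-t$, where $N$
is a Poisson process of rate $\rho$. By the choice of $y$, $\chi(W(t))$ is a
martingale. Stop it when the queue length first equals 0 or $n+1$. This time is
finite almost surely, and until then $0\le W\le n+1$.

At an overflow the workload is $n+1-|U|$. Optional stopping and Lemma
\ref{first} give
\begin{equation}\label{stop}
\chi(1)=\rho^n\int_{(0,1)^n}\chi(n+1-|u|)H(u)\,du,\qquad
p=\rho^n\int_{(0,1)^n}H(u)\,du.
\end{equation}
Both factors in the first integrand are decreasing in $u$. Decreasing functions
of independent random variables are nonnegatively correlated (Harris, 1960), so
\[
\chi(1)\ge p\int_{(0,1)^n}\chi(n+1-|u|)\,du.
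\]
For $\rho=1$ the last integral is $1+n/2$. For $\rho\ne1$ it is
$(y\rho^{-n}-1)/\ln y$, because $\int_0^1y^x\,dx=1/\rho$. This proves
(\ref{sharp}).

Since $1/\rho$ is the logarithmic mean of 1 and $y$, it lies between them, and
$\sqrt y\le1/\rho\le(1+y)/2$. If $\rho<1$, the bound (\ref{sharp}) is increasing
in $y>1$, and $y\le\rho^{-2}$. Hence
\[
p\le\frac{(1-\rho^2)\rho^n}{1-\rho^{n+2}}\le(1+\rho)\,p_n^{\exp}.
\]
If $\rho>1$, then $y<1/\rho$ and $1-y\le2(1-1/\rho)$, so
$p\le2(1-\rho^{-1})/(1-\rho^{-n-1})=2p_n^{\exp}$. If $\rho=1$, then
$p_n^{\exp}=1/(n+1)$ and again $p\le2p_n^{\exp}$.

For the last assertion take $\rho=1$ and $\varepsilon>0$. By Hoeffding's
inequality, the set where $n-|u|>(1/2+\varepsilon)n$ has volume at most
$e^{-2\varepsilon^2n}$. So (\ref{stop}) gives
\[
1\le\big(1+(1/2+\varepsilon)n\big)\,p+(n+1)e^{-2\varepsilon^2n}.
\]
It follows that $p/p_n^{\exp}\to2$ as $n\to\infty$. The sets $B_m$ do not depend
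on $\rho$. So for fixed $n$, Fatou's lemma applied to (\ref{series}) shows that
$p$ is lower semicontinuous in $\rho$. The ratio therefore comes arbitrarily
close to 2 for $\rho<1$ as well.
\end{proof}

\noindent\textbf{Remark } If time is measured by the service given to each
customer, a busy period of the $M/G/1$ PS queue becomes a branching process in
which individuals have lifetime $S$ and give birth at rate $\lambda$; see, e.g.,
Grishechkin (1992). The time change does not affect $M$. Theorems \ref{max} and
\ref{bound} thus also apply to the peak size of a binary homogeneous
Crump--Mode--Jagers population started from one newborn individual.

\section{Stationary systems}\label{stationary}

In this section the arrival rates are positive constants, and
$\rho_i=\lambda_iES_i$. We call a balanced network \emph{stable} if
\[
\pi(n)=\pi(0)\,\Psi(n)\prod_i\frac{\rho_i^{n_i}}{n_i!}
\]
can be normalized to a probability distribution. We use the classical
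insensitivity theorem in the form given by Zachary (2007, Theorems 1 and 2). A
stable network has a stationary version in which $Q(t)$ has distribution $\pi$
and, given $Q(t)$, the remaining service times are independent, with density
$P(S_i>x)/ES_i$ in class $i$. The same is true of the LCFS preempt-resume queue,
with $\Psi(n)=n!$. With one class and room for only $b$ customers, the
stationary distribution has the same form, with $\pi$ restricted to
$\{0,\ldots,b\}$ and normalized.

The empty state can be reached from every state and has positive stationary
probability. A stable system is therefore regenerative, and its cycle length has
a finite mean and a density. So the finite-dimensional distributions of the
system started empty converge to the stationary ones (Asmussen, 2003, Chapter
VI). From now on $Q$ denotes the stationary process.

\subsection{The supermodular order}

\begin{theorem}\label{sm}
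Consider a stable monotone balanced network, or a stable LCFS preempt-resume
queue, in stationarity. If $S_i'\ge_{cx}S_i$ for all $i$, then (\ref{order})
holds for all $t_1<\cdots<t_k$ and all bounded $F$ that are supermodular in
time. In particular, $Q'$ is larger than $Q$ in the supermodular order.
\end{theorem}

\begin{proof}
For decreasing $F$, apply Theorem \ref{main} or \ref{lcfs} at the times $t+t_l$
and let $t\to\infty$. For general $F$, let $q\wedge N$ be obtained from $q$ by
truncating every coordinate at the integer $N$. The function
\[
F(q\wedge N)-2\sup|F|\,\sum_{l=1}^k|q_l\wedge N|
\]
is bounded, decreasing, and supermodular in time. The subtracted term has the
same expectation in both systems, because they have the same $\pi$. So
(\ref{order}) holds for $F(q\wedge N)$, and we let $N\to\infty$.
\end{proof}

For example, in a stable $M/G/1$ PS queue the autocovariance of the queue length
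increases with the variability of the service times, at every lag. We next show
that monotonicity is exactly the right condition for Theorem \ref{sm}.

\begin{theorem}\label{converse}
Consider a balanced network that is stable for some positive loads but is not
monotone. Then there are service times with $S_i'\ge_{cx}S_i$ for all $i$,
arrival rates for which the network is stable, a time $t>0$, and vectors $N$ and
$n$, such that
\[
P(Q(0)\ge N,\ Q(t)\ge n)>P(Q'(0)\ge N,\ Q'(t)\ge n).
\]
Hence $Q'$ is not larger than $Q$ in the supermodular order.
\end{theorem}

\begin{proof}
Choose $i$, $j$, and $n$ with $n_i\ge1$ and $r_i(N)>r_i(n)$, where $N=n+e_j$.
Taking $\mu_i=1$ and the other $\mu_l>0$ small, we can arrange that
\[
\gamma_1:=\sum_{l:\,n_l\ge1}n_l\mu_lr_l(N)>
\gamma_0:=\sum_{l:\,n_l\ge1}n_l\mu_lr_l(n).
\]
For $l\ne j$ let $S_l$ and $S_l'$ be exponential with rate $\mu_l$. With
probability $1-\varepsilon$, let $S_j$ and $S_j'$ be exponential with rate
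$\mu_j$. With probability $\varepsilon$, let $S_j=1$ and let $S_j'$ be uniform on
$(0,2)$. Then $S_j'\ge_{cx}S_j$.

Put $\eta=\varepsilon/ES_j$. The stationary remaining service time of a
class-$j$ customer is exponential with probability $1-\eta$. Otherwise it is
distributed as $X$ in the first system and as $X'$ in the second, where
\[
P(X>x)=(1-x)^+<(1-x/2)^2=P(X'>x),\qquad 0<x<2.
\]
Choose $t$ so large that $t\,r_j(q)>2$ for all $q\le N$ with $q_j\ge1$. Start the
network with population $N$ and stationary remaining service times, and switch
off the arrivals. Let $P_N$ be the probability that the population at time $t$
is at least $n$.

Suppose that one class-$j$ customer has remaining service time $x<2$ and that
all the other remaining service times are exponential. This customer leaves
before $t$, so the event occurs exactly when no other customer leaves. The
probability of this is
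\[
\phi(x)=\exp\big\{-\gamma_1x/r_j(N)-\gamma_0\big(t-x/r_j(N)\big)\big\},
\]
which is strictly decreasing in $x$. Therefore
\[
P_N-P_N'=N_j\,\eta\,\big(E\phi(X)-E\phi(X')\big)+O(\eta^2)>0
\]
for small $\varepsilon$. Fix such an $\varepsilon$ and let all arrival rates
equal $\kappa\to0$. The power series defining $\pi$ converges near 0, so the
states $q\ge N$ other than $N$ have total probability $O(\kappa)\pi(N)$. An
arrival in $[0,t]$ has probability $O(\kappa)$. Hence
\[
P(Q(0)\ge N,\ Q(t)\ge n)=\pi(N)\big(P_N+O(\kappa)\big).
\]
The same holds in the primed system, with the same $\pi(N)$, and the theorem
follows.
\end{proof}

\subsection{Sojourn times and losses}

Let $V_i(x)$ be the sojourn time of a class-$i$ customer with service time $x$
who arrives at the stationary network. Let $V_i$ be the unconditional sojourn
time of a class-$i$ customer.

\begin{theorem}\label{sojourn}
Consider a stable monotone balanced network and a class $i$ with
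$EQ_i(0)<\infty$. If $S_l'\ge_{cx}S_l$ for all $l$, then
$V_i'(x)\ge_{cx}V_i(x)$ for all $x>0$, and $V_i'\ge_{cx}V_i$.
\end{theorem}

\begin{proof}
While the tagged customer is present, the other customers form a network with
rates $r_l(n+e_i)$. This network is monotone and balanced, with balance function
$\Psi(n+e_i)/\Psi(e_i)$. Its stationary measure $\pi^+(n)$ is proportional to
$(n_i+1)\pi(n+e_i)$, so it is stable. Let $Q^+$ be its stationary process on the
whole time axis, and put
\[
v(t)=r_i(Q^+(t)+e_i),\qquad \bar v=Ev(0),\qquad R(t)=\int_{-t}^0v(z)\,dz.
\]
By (\ref{balance}), $\pi(n)=\pi^+(n)r_i(n+e_i)/\bar v$. Given the population, the
remaining service times have the same distribution under $\pi$ and $\pi^+$.
Since a Poisson arrival sees the stationary state,
\[
\bar v\,P(V_i(x)>w)=E\Big[v(0)\,\ind\Big\{\int_0^wv(z)\,dz<x\Big\}\Big]
=E\big[v(-w)\,\ind\{R(w)<x\}\big].
\]
The process $v$ is stationary and positive, so $R(w)\to\infty$ almost surely.
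Integrating over $w>t$ gives
\begin{equation}\label{stoploss}
\bar v\,E(V_i(x)-t)^+=E(x-R(t))^+,\qquad t\ge0.
\end{equation}
The constant $\bar v$ is the same in both systems. Taking $t=0$ shows that the
mean sojourn times agree.

For $\delta>0$ the function $\big(x-\delta\sum_lr_i(q_l+e_i)\big)^+$ is bounded,
and it is a convex function of a sum of increasing functions of the $q_l$. Apply
Theorem \ref{sm} to $Q^+$ and pass from Riemann sums to the integral. This gives
$E(x-R(t))^+\le E(x-R'(t))^+$, and the first claim follows from
(\ref{stoploss}).

Now take $S_i$ and $S_i'$ independent of $R(t)$ and $R'(t)$. Since
$E(x-R'(t))^+$ is convex in $x$,
\[
\bar v\,E(V_i-t)^+=E(S_i-R(t))^+\le E(S_i-R'(t))^+\le E(S_i'-R'(t))^+.
\]
The last expression is $\bar v\,E(V_i'-t)^+$, which proves the second claim.
\end{proof}

Finally, consider a single class with decreasing rates $r(n)$ and room for
$b\ge1$ customers, where arrivals that find the system full are lost. This
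includes the $M/G/1/b$ PS queue and the Erlang loss system. Let $Y$ be the time
from a typical loss to the next one in stationarity.

\begin{corollary}
In this finite-buffer system, at any load, $S'\ge_{cx}S$ implies $Y'\ge_{cx}Y$.
\end{corollary}

\begin{proof}
Put $r(n)=r(b)$ for $n>b$. The resulting infinite-buffer system is monotone and
stable. Conditioned on $Q(0)\le b$, it starts in the stationary state of the
finite-buffer system and evolves like that system until the first loss. The loss
rate $\nu$ is the same for $S$ and $S'$, so $EY=EY'=1/\nu$. By the Palm inversion
formula, the probability of no loss in $(0,t]$ is $\nu E(Y-t)^+$. Thus
\[
\nu\,E(Y-t)^+=P\Big(\max_{0\le z\le t}Q(z)\le b\Big)\Big/P(Q(0)\le b).
\]
The denominator is the same in both systems. By Theorem \ref{sm}, applied on
finer and finer grids, the numerator is at least as large in the primed system.
\end{proof}

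Variability thus leaves the loss rate unchanged, while the losses become more
clustered and the proportion of busy periods that contain one decreases.

\section{Numerical Illustrations}\label{numerics}

Table \ref{table} compares the $M/M/1$ overflow probability with the bound
(\ref{sharp}) for $\rho=0.9$, where $y\approx1.23016$. By Theorem \ref{max}, the
first row is an upper bound whenever service times are more variable than
exponential in the convex sense. When they are less variable, as Erlang and
uniform service times are, $P(M>n)$ lies between the two rows. For $n=1$ the
exact worst case is $1-e^{-0.9}\approx0.593$.

\begin{table}[h]
\begin{center}
\begin{tabular}{l|cccccc}
$n$&1&2&5&10&20&50\\ \hline
exponential&0.474&0.299&0.126&0.0508&0.0137&0.000518\\
bound (\ref{sharp})&0.627&0.444&0.212&0.0910&0.0252&0.000968
\end{tabular}
\end{center}
\caption{$P(M>n)$ in the $M/G/1$ PS queue with $\rho=0.9$: the value for
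exponential service times and the bound for all distributions, to three
significant figures.}\label{table}
\end{table}

At this load, $P(M>n)\le10^{-6}$ requires $n=110$ when service times are
exponential. By Theorem \ref{bound}, $n=116$ is enough for every service-time
distribution.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\small
\item Asmussen, S. (2003). \emph{Applied Probability and Queues}, 2nd ed.
Springer.
\item Bonald, T. and Comte, C. (2017). Balanced fair resource sharing in
computer clusters. \emph{Performance Evaluation} 116, 70--83.
\item Bonald, T. and Prouti\`ere, A. (2002). Insensitivity in processor-sharing
networks. \emph{Performance Evaluation} 49, 193--209.
\item Bonald, T. and Prouti\`ere, A. (2004). On stochastic bounds for monotonic
processor sharing networks. \emph{Queueing Systems} 47, 81--106.
\item Brandt, A. and Brandt, M. (2010). Insensitive bounds for the moments of
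the sojourn times in $M/GI$ systems under state-dependent processor sharing.
\emph{Adv. Appl. Probab.} 42, 246--267.
\item Cheung, S.-K., van den Berg, H., and Boucherie, R. (2006). Insensitive
bounds for the moments of the sojourn time distribution in the $M/G/1$
processor-sharing queue. \emph{Queueing Systems} 53, 7--18.
\item Conway, A., Koml\'os, H., and Kuszmaul, W. (2026). Catalan hashing:
efficient linear probing for variable-length items. arXiv:2611.05235.
\item Fralix, B. and Zwart, B. (2011). Time-dependent properties of symmetric
queues. \emph{Queueing Systems} 67, 33--45.
\item Grishechkin, S. (1992). On a relationship between processor-sharing queues
and Crump--Mode--Jagers branching processes. \emph{Adv. Appl. Probab.} 24,
653--698.
\item Harris, T. E. (1960). A lower bound for the critical probability in a
certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56, 13--20.
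\item Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and
related correlation inequalities I. \emph{J. Multivariate Anal.} 10, 467--498.
\item Kella, O., Zwart, B., and Boxma, O. (2005). Some time-dependent properties
of symmetric $M/G/1$ queues. \emph{J. Appl. Probab.} 42, 223--234.
\item Kelly, F. P. (1979). \emph{Reversibility and Stochastic Networks}. Wiley.
\item Kitaev, M. Yu. (1993). The $M/G/1$ processor-sharing model: transient
behavior. \emph{Queueing Systems} 14, 239--273.
\item Koole, G., Nuyens, M., and Righter, R. (2005). The effect of service time
variability on maximum queue lengths in $M^X/G/1$ queues. \emph{J. Appl.
Probab.} 42, 883--891. arXiv:math/0403318.
\item Miyazawa, M. and Shanthikumar, J. G. (1991). Monotonicity of the loss
probability of single server finite queue with respect to convex order of
arrival or service processes. \emph{Probab. Engrg. Inform. Sci.} 5, 43--52.
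\item M\"uller, A. and Stoyan, D. (2002). \emph{Comparison Methods for
Stochastic Models and Risks}. Wiley.
\item Nuyens, M. (2004). The maximum queue length for heavy-tailed service
times. \emph{Queueing Systems} 47, 107--116. arXiv:math/0308035.
\item Shah, V. and de Veciana, G. (2015). High-performance centralized content
delivery infrastructure: models and asymptotics. \emph{IEEE/ACM Trans.
Networking} 23, 1674--1687.
\item Slepian, D. (1962). The one-sided barrier problem for Gaussian noise.
\emph{Bell System Tech. J.} 41, 463--501.
\item Vanichpun, S. and Makowski, A. M. (2002). Positive correlations and buffer
occupancy: lower bounds via supermodular ordering. \emph{Proc. IEEE INFOCOM
2002}.
\item Zachary, S. (2007). A note on insensitivity in stochastic networks.
\emph{J. Appl. Probab.} 44, 238--248. arXiv:math/0611526.
\end{list}

\end{document}
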